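\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\DeclareMathOperator{\E}{E}

\begin{document}
\title{Optimal Perturbative Algorithm Configurators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Hall, Oliveto and Sudholt showed that ParamRLS with a harmonic mutation
operator tunes one parameter with $\phi$ values in
$O(\alpha\log^2\phi+\alpha\beta\log\phi)$ expected comparisons if the
parameter landscape is $(\alpha,\beta)$-approximately unimodal. We propose a
deterministic mutation operator with which ParamRLS needs only
$O(\min\{\phi,\alpha\beta\}+\alpha\log(2\phi/\alpha))$ comparisons, without
knowing $\alpha$ or $\beta$. We prove a matching lower bound for all
$\alpha$, $\beta$ and $\phi$. It applies to every randomised comparison-based
configurator, including those that know $\alpha$ and $\beta$. Both bounds
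extend to any fixed number of parameters with arbitrary ranges, where they
match for all $\alpha\ge2$. We also determine the worst-case expected time of
the harmonic operator up to constant factors. Its known bound can be improved
by a factor of order $\log\log\alpha$ in the first term, but its worst case
exceeds that of the new operator by a factor of
$\Omega(\log\phi/\log\log\phi)$ for every $\alpha$ and $\beta$.
\end{abstract}

\section{Introduction}

An algorithm configurator searches for parameter values under which a target
algorithm performs well. Comparing two configurations requires running the
target algorithm, so the number of comparisons is a natural measure of the
cost of tuning. \emph{Perturbative} configurators such as
ParamILS~\cite{paramils} and ParamRLS~\cite{hos19} obtain new configurations
by mutating good ones. Experiments indicate that parameter landscapes often
have a simple overall shape~\cite{ph18}, and a good mutation operator should
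exploit this shape even when it is obscured by local optima.

Hall, Oliveto and Sudholt~\cite{hos20} modelled such landscapes as
\emph{$(\alpha,\beta)$-approximately unimodal}. A configuration at distance
at least $\beta$ from the optimum has to beat every configuration that is
more than $\alpha$ times as far away. They analysed ParamHS, the variant of
ParamRLS with harmonically distributed step sizes~\cite{drww11}. For one
parameter with $\phi$ values, their main theorem bounds the expected number
of comparisons by
\begin{equation}\label{eq:old}
O(\alpha\log^2\phi+\alpha\beta\log\phi).
\end{equation}
On arbitrary landscapes this gives $O(\phi\log\phi)$. We know of no later
improvement of~\eqref{eq:old} for general $\alpha$ and $\beta$.

Faster methods are known under different assumptions. Fibonacci
search~\cite{kiefer} takes $O(\log\phi)$ comparisons on exactly unimodal
landscapes, and the configurator GPS~\cite{ph20} is designed for unimodal
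responses. Every fixed step size distribution needs $\Omega(\log^2\phi)$
steps even on a monotone landscape~\cite{drww08}, whereas self-adjusting step
sizes achieve a logarithmic dependence on the range for multi-valued
\textsc{OneMax}~\cite{ddk}. Scheduled step sizes were recently shown to beat
static ones for sorting~\cite{bdl}. Closest to our setting is the weak oracle
model of Kazemi \emph{et al.}~\cite{kazemi}, in which logarithmically many
comparisons locate a target when $\alpha$ and the doubling constant are
fixed. Their oracle may abstain if two distances are within a factor of
$\alpha$, but it never prefers the more distant point, and there is no
counterpart of $\beta$. SequOOL~\cite{bgv} adapts to an unknown smoothness of
the function values, with a logarithmic loss in its guarantee.

In this paper we propose the \emph{residue operator}, which moves the current
configuration to the nearest point of a prescribed residue class. The classes
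follow a fixed schedule that depends only on the parameter ranges. Hence the
operator needs nothing but the current configuration and an iteration
counter. The schedule combines two standard ideas, coarse-to-fine covering
and budget doubling (see~\cite{kazemi,bgv}). Residue classes allow these
ideas to work inside ParamRLS, where the current configuration may move at
any time and no grid centre is stored.

We first prove a lower bound for all comparison-based configurators
(Theorem~\ref{thm:lower}). Then we show that ParamRLS with the residue
operator attains it (Theorem~\ref{thm:upper}). For one parameter, the optimal
number of comparisons is therefore
\[
\Theta\bigl(\min\{\phi,\alpha\beta\}+\alpha\log(2\phi/\alpha)\bigr),
\]
and one operator achieves it for all $\alpha$ and $\beta$ at once. This
removes a factor of $\log\phi$ from both terms of~\eqref{eq:old}, and the
guarantee holds in every run. Both theorems are proved for several
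parameters. Finally, we determine the worst-case expected time of ParamHS
itself (Theorem~\ref{thm:hs}). This sharpens~\eqref{eq:old} for the original
algorithm and shows that a new operator is needed to reach the optimal bound.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Parameter Landscapes.}
The parameter space is $\mathcal X=\prod_{i=1}^D\{0,\dots,\phi_i-1\}$, where
all $\phi_i\ge2$ and $\phi:=\phi_1$ is the largest range. A \emph{landscape}
is a function $f\colon\mathcal X\to\mathbb R$ with a unique minimiser $x^*$.
Smaller values are better. We write $\|\cdot\|$ for the maximum norm and
$d(x)=\|x-x^*\|$. The symbol $\log$ denotes the binary logarithm, and powers
of two include~$1$. For $D=1$ the following definition is that
of~\cite{hos20}.

\begin{definition}
Let $1\le\alpha,\beta\le\phi$. A landscape is
\emph{$(\alpha,\beta)$-approximately unimodal} if $f(x)<f(y)$ whenever
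$d(x)\ge\beta$ and $d(y)>\alpha d(x)$. We denote the class of these
landscapes by $\mathcal F(\alpha,\beta)$.
\end{definition}

The classes grow with $\alpha$ and $\beta$, and they contain all landscapes
once $\alpha=\phi$ or $\beta=\phi$. Our bounds are expressed by
\begin{equation}\label{eq:Q}
Q=V+\sum_{s}P(s),\quad
V=\prod_{i=1}^D\min\{\phi_i,\alpha\beta\},\quad
P(s)=\prod_{i=1}^D\min\{\alpha,\lceil\phi_i/s\rceil\},
\end{equation}
where the sum is over all powers of two $s\le\phi/\alpha$. If all ranges
equal $\phi$, then
$Q=\min\{\phi,\alpha\beta\}^D+\alpha^D\lfloor\log(2\phi/\alpha)\rfloor$.

As in the main theorem of~\cite{hos20}, a call to \texttt{better()} compares
two configurations according to $f$, without error. A configuration is
\emph{sampled} when it is an argument of a call. The \emph{optimisation time}
$T$ is the number of calls up to and including the first one that
samples~$x^*$.

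\paragraph{The ParamRLS Configurator.}
ParamRLS starts from a uniformly random configuration, its first
\emph{incumbent}. Each iteration mutates the incumbent, calls
\texttt{better()} on parent and offspring, and keeps the winner. Ties may be
broken arbitrarily. We measure the progress of an incumbent $x$ by its
\emph{radius}
\[
\rho=\max\{d(y): y\in\mathcal X,\ f(y)\le f(x)\}.
\]
The radius never increases, and $d(x)\le\rho\le\phi-1$. The incumbent is at
least as good as every configuration sampled so far, and for
$f\in\mathcal F(\alpha,\beta)$ we have
\begin{equation}\label{eq:radius}
f(x)\le f(z)\ \text{ and }\ d(z)\ge\beta
\quad\Longrightarrow\quad \rho\le\alpha d(z).
\end{equation}

\paragraph{The Harmonic-step Operator.}
Let $H_n=\sum_{k=1}^n1/k$ and $H=H_{\phi-1}=\Theta(\log\phi)$. For $D=1$,
this operator draws $\delta\in\{1,\dots,\phi-1\}$ with probability
$1/(\delta H)$ and tries both $x-\delta$ and $x+\delta$, as far as they are
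feasible. ParamHS keeps the best of these points and $x$. An iteration is
charged one or two calls, so for asymptotic bounds we may count iterations.
For $D\ge2$ the step is applied to one randomly chosen parameter.

\paragraph{The Residue Operator.}
Given a modulus $M$ and a vector $c\in\mathbb Z^D$, the operator maps $x$ to
the unique $y\in\mathbb Z^D$ with
\[
y_i\equiv c_i \pmod M\quad\text{and}\quad -M/2<y_i-x_i\le M/2
\qquad(1\le i\le D).
\]
If $y\notin\mathcal X$, it returns $x$. The pairs $(M,c)$ are arranged as
follows. Let $M_0$ be the least power of two that is at least $4\phi$.
\begin{itemize}
\item For powers of two $s\le M$, \emph{Sweep}$(M,s)$ performs one iteration
with $(M,c)$ for each $c\in s\mathbb Z^D$ satisfying
$0\le c_i<\min\{M,\phi_i\}$ for all $i$, in any order. Its length is
$N(M,s)=\prod_i\lceil\min\{M,\phi_i\}/s\rceil$.
\item For a power of two $a\le M_0$, \emph{Descent}$(a)$ performs
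Sweep$(as,s)$ for $s=M_0/a,\dots,4,2,1$, in this order. Its length $C(a)$ is
the sum of $\prod_i\min\{a,\lceil\phi_i/s\rceil\}$ over these $s$.
\end{itemize}
Algorithm~\ref{alg:res} gives the complete schedule. We call ParamRLS with
this operator \emph{ParamRes}.

\begin{algorithm}[tb]
\caption{The schedule of ParamRes.}\label{alg:res}
\begin{algorithmic}[1]
\FOR{$b=1,2,4,8,\dots$}
\STATE Perform Descent$(a)$ for the largest power of two $a\le M_0$ with
$C(a)\le b$, if there is one.
\STATE Perform Sweep$(W,1)$ for the largest power of two $W\le M_0$ with
$N(W,1)\le b$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{General Lower Bounds for Algorithm Configurators}\label{sec:lower}

We begin with a limit on what any choice of operator can achieve. A
\emph{comparison-based configurator} may use randomness and unlimited memory,
and it may know $\alpha$ and $\beta$. In each call it picks any two
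configurations and learns whether the first is better than, equal to or worse
than the second. We use the usual averaging argument of black-box
complexity~\cite{djw}: it suffices to bound the average time of every
deterministic configurator on a fixed family of landscapes.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ with the following property. Let
$D=1$ or $\alpha\ge2$. Then for every comparison-based configurator there is
a landscape in $\mathcal F(\alpha,\beta)$ on which $\E(T)\ge\gamma^DQ$.
\end{theorem}

\begin{proof}
We hide a small well in the slope $f_0(x)=\|x\|$. For $z\in\mathcal X$ and
$r\ge0$, the \emph{well} is $\{x\in\mathcal X:\|x-z\|\le r\}$, and we put
\[
f_{z,r}(x)=
\begin{cases}
\|x-z\|-\phi&\text{if }\|x-z\|\le r,\\
\|x\|&\text{otherwise.}
\end{cases}
\]
The unique optimum is $z$. We claim that
\begin{equation}\label{eq:well}
(\alpha-1)\max\{r,\beta\}\ge2\|z\|
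\quad\Longrightarrow\quad f_{z,r}\in\mathcal F(\alpha,\beta).
\end{equation}
Let $d(x)\ge\beta$ and $d(y)>\alpha d(x)$. If $x$ lies in the well, it beats
every point further from $z$. Otherwise both points lie outside the well, and
\[
\|y\|\ge d(y)-\|z\|>\alpha d(x)-\|z\|\ge d(x)+\|z\|\ge\|x\|.
\]
This proves~\eqref{eq:well}.

Suppose that $\mathcal F(\alpha,\beta)$ contains $n$ such landscapes with
pairwise disjoint wells. A deterministic configurator behaves on each of them
as it does on $f_0$, until it samples a point of the well. On $f_0$, its
first $t$ calls meet at most $2t$ wells. So the $k$-th smallest of the $n$
optimisation times is at least $k/2$, and their average is at least $n/4$.

\emph{The term $V$.} Take $r=0$ and all $z\in\mathcal X$ with
$\|z\|\le\alpha\beta/4$. For $\alpha\ge2$ these landscapes lie in
$\mathcal F(\alpha,\beta)$ by~\eqref{eq:well}. They also do so for $D=1$ and
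$\alpha<2$. In that case $z<\beta$, so all points with $d(x)\ge\beta$ lie to
the right of $z$, where $f_{z,0}$ is increasing. We obtain at least $4^{-D}V$
disjoint wells.

\emph{The term $\sum_sP(s)$ for $\alpha\ge80$.} For each power of two
$s\le\phi/\alpha$, take $r=s$ and all $z\in\mathcal X\cap3s\mathbb Z^D$ with
\[
\|z\|\le\alpha s/4\quad\text{and}\quad \alpha s/8+s<z_1\le\alpha s/4-s.
\]
Condition~\eqref{eq:well} holds. Wells with the same $s$ are disjoint because
their centres are at least $3s$ apart. Wells with different $s$ are disjoint
because their first coordinates lie in $(\alpha s/8,\alpha s/4]$. Since
$\alpha s/4\le\phi-1$, there are at least
$\lfloor(\alpha/8-2)/3\rfloor\ge\alpha/48$ choices for $z_1$. For $i\ge2$ the
number of choices for $z_i$ is
\[
\min\{\lceil\phi_i/(3s)\rceil,\lfloor\alpha/12\rfloor+1\}
\ge\min\{\alpha,\lceil\phi_i/s\rceil\}/12.
\]
We obtain at least $48^{-D}\sum_sP(s)$ disjoint wells.

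\emph{The term $\sum_sP(s)$ for $\alpha<80$.} Here
$\sum_sP(s)\le80^D\log(2\phi)$. Consider the landscape $x\mapsto\|x-z\|$,
which lies in $\mathcal F(1,1)$, for a uniformly random $z\in\mathcal X$. The
first $t$ levels of a ternary decision tree contain at most $(3^t-1)/2$
calls, and hence fewer than $3^t$ configurations. Thus
$\Pr(T\le t)\le3^t/\phi$. Together with $T\ge1$, this gives
$\E(T)=\Omega(\log(2\phi))$.

One of the two terms is at least $Q/2$, which completes the proof.\qed
\end{proof}

The same landscapes show that ParamHS does not cope with
$\mathcal F(\alpha,\beta)$ when $D\ge2$ and $\alpha\ge3$. For
$z=(1,1,0,\dots,0)$ we have $f_{z,0}\in\mathcal F(3,1)$ by~\eqref{eq:well}.
The origin beats every configuration that differs from it in one parameter.
ParamHS starts there with positive probability, so its expected optimisation
time is infinite.

\section{Performance of the Residue Operator}\label{sec:upper}

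The hard landscapes above force a configurator to search a grid of about
$\alpha$ points per parameter at every scale, and to enumerate a box of side
length about $\alpha\beta$. Our main theorem shows that this effort also
suffices.

\begin{theorem}\label{thm:upper}
For all $D$, all ranges, all $1\le\alpha,\beta\le\phi$, every landscape in
$\mathcal F(\alpha,\beta)$ and every initial configuration, the optimisation
time of ParamRes satisfies
\[
T\le8\min\{32^DQ,\ |\mathcal X|\}.
\]
\end{theorem}

\begin{corollary}
The optimisation time of ParamRes is
\begin{enumerate}
\item[(a)] $O(\min\{\phi,\alpha\beta\}+\alpha\log(2\phi/\alpha))$ on
$\mathcal F(\alpha,\beta)$ for one parameter;
\item[(b)] $O((\alpha\beta)^D+\alpha^D\log\phi)$ on
$\mathcal F(\alpha,\beta)$ for any fixed number $D$ of parameters;
\item[(c)] at most $8|\mathcal X|$ on every landscape.
\end{enumerate}
\end{corollary}

By Theorem~\ref{thm:lower}, ParamRes is optimal up to an absolute constant
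factor for $D=1$. For $D\ge2$ and $\alpha\ge2$ it is optimal up to a factor
of $2^{O(D)}$, which does not depend on $\alpha$, $\beta$ or the ranges. The
proof rests on the effect of a single sweep.

\begin{lemma}\label{lem:sweep}
Let $f\in\mathcal F(\alpha,\beta)$ and suppose that $\rho\le M/4$ at the
start of Sweep$(M,s)$. Then $\rho\le\max\{2\alpha s,4\alpha\beta\}$ at its
end. If $s=1$, then the sweep samples $x^*$.
\end{lemma}

\begin{proof}
Let $z\in\mathcal X\cap s\mathbb Z^D$ satisfy $d(z)<M/4$. One iteration of
the sweep uses $c=z\bmod M$. Whichever moves were accepted earlier, the
incumbent $x$ of that iteration has $d(x)\le M/4$. Hence $\|x-z\|<M/2$ and
the offspring is $z$. So the sweep samples every such $z$. For $s=1$ this
includes $x^*$.

Let $\sigma$ be the least power of two with $\sigma\ge\max\{s,\beta\}$. Then
$s$ divides $\sigma$ and $\sigma\le\max\{s,2\beta\}$, so it suffices to show
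that $\rho\le2\alpha\sigma$ at the end. If this does not already hold at the
start, then $2\sigma<\min\{M/4,\phi-1\}$. Put
$z_i=\sigma\lfloor x_i^*/\sigma\rfloor$ for $i\ge2$, and
\[
z_1=\begin{cases}
\sigma\lfloor x_1^*/\sigma\rfloor-\sigma&\text{if }x_1^*\ge\sigma,\\
2\sigma&\text{otherwise.}
\end{cases}
\]
Then $z\in\mathcal X\cap s\mathbb Z^D$ and
$\beta\le\sigma\le d(z)\le2\sigma<M/4$. Thus $z$ is sampled,
and~\eqref{eq:radius} gives $\rho\le2\alpha\sigma$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
Let $a^*$ and $W^*$ be the least powers of two with
$a^*\ge\min\{16\alpha,M_0\}$ and $W^*\ge\min\{16\alpha\beta,M_0\}$. Both are
at most $M_0$. Moreover $a^*\le32\alpha$ and $W^*\le32\alpha\beta$. From
$M_0<8\phi$ and $\alpha\le\phi$ we get $M_0/a^*\le\phi/\alpha$. Therefore
\[
C(a^*)\le32^D\sum_sP(s)\quad\text{and}\quad N(W^*,1)\le32^DV.
\]
Consider a round of Algorithm~\ref{alg:res} with $b\ge32^DQ$. It uses values
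$a\ge a^*$ and $W\ge W^*$.

We claim that $\rho\le4\alpha\beta$ after the descent. Suppose not. Then
$\rho>4\alpha\beta$ throughout the descent. The first sweep has modulus $M_0$
and starts with $\rho\le M_0/4$. If there is more than one sweep, then
$a<M_0$ and so $a\ge16\alpha$. By Lemma~\ref{lem:sweep}, a sweep with modulus
$M=as$ that starts with $\rho\le M/4$ then ends with
$\rho\le2\alpha s\le M/8$. This is the hypothesis of the lemma for the next
sweep, whose modulus is $M/2$. By induction the lemma applies to the last
sweep, which has $s=1$ and samples $x^*$. Then $\rho=0$, a contradiction.

Hence $\rho\le\min\{4\alpha\beta,\phi\}\le W/4$ after the descent, and
Sweep$(W,1)$ samples $x^*$. A round with $b\ge|\mathcal X|$ also samples
$x^*$, as it uses $W=M_0$. The first round of either kind has
$b<2\min\{32^DQ,|\mathcal X|\}$. All rounds up to and including this one make
at most $2(1+2+4+\dots+b)<4b$ calls.\qed
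\end{proof}

\section{Tight Analysis of the Harmonic Search Operator}\label{sec:hs}

To separate the two operators we need more than an upper bound for ParamHS.
The following theorem gives its worst-case expected time on every class.

\begin{theorem}\label{thm:hs}
Let $D=1$ and $1\le\alpha,\beta\le\phi$. The largest expected optimisation
time of ParamHS on a landscape in $\mathcal F(\alpha,\beta)$ is
\[
\Theta\left(\Bigl(\min\{\phi,\alpha\beta\}
+\frac{\alpha\log(2\phi/\alpha)}{\log\log(4\alpha)}\Bigr)\log\phi\right),
\]
where the implied constants are absolute.
\end{theorem}

\begin{corollary}
Let $D=1$.
\begin{enumerate}
\item[(a)] The bound~\eqref{eq:old} is tight for ParamHS when $\alpha$ is
bounded. It is not tight when $\alpha\to\infty$ and $\beta=o(\log\phi)$.
\item[(b)] On every class $\mathcal F(\alpha,\beta)$, the worst-case expected
time of ParamHS exceeds the worst-case time of ParamRes by a factor of
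$\Omega(\log\phi/\log\log(4\alpha))$.
\end{enumerate}
\end{corollary}

We use two elementary facts. First, let $p_x(A)$ be the probability that an
iteration with incumbent $x$ samples a point of
$A\subseteq\mathcal X\setminus\{x\}$. At most two points correspond to each
step size, so
\begin{equation}\label{eq:p}
\frac12\sum_{y\in A}\frac1{H|x-y|}\ \le\ p_x(A)\ \le\
\sum_{y\in A}\frac1{H|x-y|}.
\end{equation}
Second, let $\tau$ be the first iteration in which some stopping event
occurs, and let $Y_1,Y_2,\dots$ be non-negative random variables. Suppose
that in every iteration $t\le\tau$, given the past, the expectation of $Y_t$
is at most $\varepsilon$ times the probability of stopping in that iteration.
Summing over $t$ gives
\begin{equation}\label{eq:race}
\E\Bigl(\sum_{t\le\tau}Y_t\Bigr)\le\varepsilon\sum_t\Pr(\tau=t)\le\varepsilon.
\end{equation}

\subsection{Upper Bound}

The proof of~\eqref{eq:old} in~\cite{hos20} allows $O(\alpha H)$ iterations
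for each halving of the best distance seen so far. We show that this much
time shrinks the radius by a factor of order $\log\alpha$. The reason is that
the incumbent regularly lands close to the optimum, and it is then hard to
lead it far away again.

\begin{lemma}\label{lem:phase}
Let $\beta$ be an integer, $f\in\mathcal F(\alpha,\beta)$,
$1\le\lambda\le\Lambda:=\max\{2,(\ln\alpha)/32\}$ and
$R\ge2\alpha\beta\lambda$. From any incumbent with $\rho\le R$, ParamHS
reaches $\rho\le R/\lambda$ within an expected number of at most $36\alpha H$
iterations.
\end{lemma}

\begin{proof}
Translate $\mathcal X$ so that $x^*=0$. Put $r=R/\alpha$ and
$u(x)=\max\{|x|,r\}$. We call reaching $\rho\le R/\lambda$ \emph{success},
and we only consider iterations before success. In particular, $\mathcal X$
extends beyond distance $R/\lambda$ on one side. As $r/\lambda\ge2\beta$, the
set $A=\{y\in\mathcal X:\beta\le|y|\le r/\lambda\}$ has at least
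$r/(2\lambda)$ elements. Sampling one of them yields success
by~\eqref{eq:radius}. They all lie within distance $2u(x)$ of the incumbent
$x$, so
\begin{equation}\label{eq:A}
p_x(A)\ge\frac{r}{8\lambda Hu(x)}.
\end{equation}
If $\lambda\le2$, this is at least $1/(16\alpha H)$ and we are done. Assume
therefore that $2<\lambda\le(\ln\alpha)/32$. Then $\lambda\le\sqrt\alpha$ and
$r\le R/\lambda$.

We first wait for success or until fewer than $r$ points are strictly better
than the incumbent. Until then, a fixed set $G$ of $\lceil r\rceil$ best
points of $\mathcal X$ consists of strictly better points. Hence
$G\subseteq[-R,R]$ and $p_x(G)\ge r/(4RH)=1/(4\alpha H)$. Sampling a point of
$G$ ends the wait, which thus takes at most $4\alpha H$ expected iterations.
The number of strictly better points never increases. We divide the remaining
time into trials, each consisting of two parts.

\emph{Part 1: landing near the optimum.} If $|x|\le R/\lambda$,
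then~\eqref{eq:A} gives success with probability at least $1/(8\alpha H)$. If
$|x|>R/\lambda$, consider the points $y$ on the same side as $x$ with
$\beta\le|y|<|x|/\alpha$. There are at least
$|x|/\alpha-\beta\ge|x|/(2\alpha)$ of them, all within distance $|x|$ of $x$.
One of them is sampled with probability at least $1/(4\alpha H)$. Such a
point is strictly better than $x$, and also than the other offspring $2x-y$
if that is feasible. So it becomes the incumbent. Thus, after at most
$8\alpha H$ expected iterations, we have either success or a strict
improvement to a point $y$ with $|y|<r$. In the latter case the set
$S=\{z:f(z)\le f(y)\}$ has fewer than $r$ elements and contains all later
incumbents.

\emph{Part 2: staying near the optimum.} Starting from $y$, we stop upon
success or when the incumbent satisfies $|x|>R/\lambda$. By~\eqref{eq:A} this
takes at most $8\alpha H$ expected iterations. Let $\psi(x)=\ln(u(x)/r)$.
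Then $\psi\ge0$, $\psi(y)=0$, and $\psi(z)-\psi(x)\le|z-x|/u(x)$ for all $x$
and $z$. So the positive part of the change of $\psi$ in one iteration has
expectation at most
\[
\sum_{z\in S\setminus\{x\}}\frac1{H|z-x|}\cdot\frac{|z-x|}{u(x)}
\le\frac r{Hu(x)}\le8\lambda\,p_x(A).
\]
By~\eqref{eq:race}, the expected final value of $\psi$ is at most $8\lambda$.
Stopping without success requires
$\psi>\ln(\alpha/\lambda)\ge(\ln\alpha)/2\ge16\lambda$. By Markov's
inequality this has probability at most $1/2$.

Given the past, each trial has expected length at most $16\alpha H$ and
succeeds with probability at least $1/2$. The total is at most
$4\alpha H+32\alpha H$.\qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:hs}]
Rounding $\beta$ up does not change the class, so let $\beta$ be an integer.
If $\phi>2\alpha\beta$, we apply Lemma~\ref{lem:phase} repeatedly, starting
with $R=\phi$ and using $\lambda=\min\{\Lambda,R/(2\alpha\beta)\}$. After at
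most $1+\log(\phi/\alpha)/\log\Lambda$ applications we have
$\rho\le2\alpha\beta$. From then on, each iteration samples $x^*$ with
probability at least $1/(H\min\{\phi,2\alpha\beta\})$. The bound follows
because $\log\Lambda=\Theta(\log\log(4\alpha))$ and
$\alpha\le\min\{\phi,\alpha\beta\}$.\qed
\end{proof}

\subsection{Lower Bound}

We construct a landscape in which ladders of short intervals repeatedly lead
the incumbent away from the optimum. At the top of each ladder ParamHS waits
for $\Omega(\alpha H)$ iterations, and the scales of consecutive ladders
differ only by a factor that is polylogarithmic in~$\alpha$.

\begin{lemma}\label{lem:ladder}
There is a constant $\alpha_0$ such that the following holds for
$\alpha_0\le\alpha\le\phi$. Let $m$ be the least power of two with
$m\ge\log\alpha$, let $K=m^8$, and let $J=\lfloor\log_K(\phi/\alpha)\rfloor$.
Then ParamHS needs at least $J\alpha H/192$ expected iterations on some
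landscape in $\mathcal F(\alpha,1)$.
\end{lemma}

\begin{proof}
We may assume that $J\ge1$. Note that $K$ is a power of four. Let $h$ be the
largest integer with $2\cdot4^hK\le\alpha$. For sufficiently large $\alpha_0$
we have $m\ge16$, $1\le h\le m/2$ and $4^h>\alpha/(8K)$.

\emph{The landscape.} For $1\le j\le J$ and $1\le i\le h$, put $q=4^iK^j$.
The \emph{rung} $L_{j,i}$ consists of the $K^j/m$ consecutive integers that
start at
\[
q+\bigl(1+(j\bmod m)\bigr)\frac q{2m}.
\]
It has at most $q/(4m)$ elements and lies in $[q+q/(2m),7q/4]$. All rungs lie
below $\alpha K^{J-1}\le\phi/K$, and hence in $\mathcal X$. Two different
rungs with the same $q$ have indices $j$ that differ by at least $1$ and by
less than $h$. They are therefore at least $q/(4m)$ apart. Different values
of $q$ differ by a factor of at least four. Consequently,
\begin{equation}\label{eq:sep}
\text{a point $x$ of a rung has distance at least $x/(8m)$ from all other rungs.}
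\end{equation}

For $j\ge0$ let $B_j$ be the union of $\mathcal X\cap[0,K^j]$ and all rungs
$L_{k,i}$ with $k\le\min\{j,J\}$. The rungs with first index $k$ have at most
$K^k/2$ points in total, so
\begin{equation}\label{eq:B}
B_j\subseteq[0,\alpha K^{j-1}]\quad\text{and}\quad|B_j|\le3K^j.
\end{equation}
The \emph{level} of $x$ is the least $j$ with $x\in B_j$. Level $0$ is
$\{0,1\}$. A level $j\ge1$ consists of the rungs $L_{j,1},\dots,L_{j,h}$ (if
$j\le J$) and of its \emph{ground}, by which we mean the points of
$\mathcal X\cap(K^{j-1},K^j]$ outside all rungs.

A ground point of level $j$ is \emph{exposed} if it lies within distance
$K^j/m^4$ of $B_{j-1}$. Let $U_j$ be the set of these points. We have
\begin{equation}\label{eq:U}
|U_j|\le K^j/m^2\quad\text{and}\quad U_j\subseteq[0,K^j/2].
\end{equation}
For the first claim, note that rungs of level $k$ lie below $K^{k+h}$. So
$B_{j-1}$ consists of an initial interval and at most $h^2$ further rungs,
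which gives $|U_j|\le(1+2h^2)K^j/m^4\le K^j/m^2$. For the second claim, note
that every rung either ends at or before $7K^j/16$, or starts at or after
$K^j+K^j/(2m)$.

By~\eqref{eq:sep} and the definition of $U_j$, every point $x\notin U_j$ of
level $j\ge1$ satisfies
\begin{equation}\label{eq:far}
|x-y|\ge\max\{x,K^j\}/m^4\quad\text{for all }y\in B_{j-1}.
\end{equation}

Let $f$ be an injective function that ranks $0$ first, $1$ second, and then
the levels $1,2,\dots$ in this order. Within level $j$, the order from best
to worst is
\[
L_{j,h},\ \dots,\ L_{j,1},\quad\text{the unexposed ground},\quad U_j,
\]
with an arbitrary order inside each of these sets. A point $x\ge1$ of level
$j$ exceeds $K^{j-1}$. By~\eqref{eq:B}, every $y>\alpha x$ then has a higher
level. Hence $f\in\mathcal F(\alpha,1)$.

We condition on the initial point being at least $(\phi-1)/2$, which has
probability at least $1/2$. Fix $1\le j\le J$. We show in three steps that
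the incumbent visits $L_{j,h}$ with probability at least $1/2$.

\emph{Step 1: avoiding exposed points.} Let
$I=\{k\ge j:K^k\le2\alpha K^{j-1}\}$. Then $j\in I$ and $|I|\le m$. For
$k\in I$ we have $B_k\subseteq[0,2\phi/K]$, so the run starts outside $B_k$.
An incumbent $x\notin B_k$ exceeds $K^k$. Hence~\eqref{eq:p}
and~\eqref{eq:U} give
\begin{equation}\label{eq:entry}
p_x(B_k)\ge\frac{K^k}{2Hx}\quad\text{and}\quad
p_x(U_k)\le\frac{2K^k}{m^2Hx}.
\end{equation}
By~\eqref{eq:race}, the first incumbent in $B_k$ lies in $U_k$ with
probability at most $4/m^2$. If it does not, then no later incumbent does,
because $U_k$ consists of the worst points of $B_k$. So, except with
probability at most $4/m$, no incumbent lies in $\bigcup_{k\in I}U_k$.

\emph{Step 2: entering level $j$.} Let $x\notin\bigcup_{k\in I}U_k$ be an
incumbent of level $\ell>j$. If $\ell\in I$, then its distance from $B_{j-1}$
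is at least $x/m^4$ by~\eqref{eq:far}. If $\ell\notin I$, then
$x>K^{\ell-1}>2\alpha K^{j-2}$, and the distance is at least $x/2$
by~\eqref{eq:B}. In both cases,~\eqref{eq:B} and~\eqref{eq:entry} give
\[
p_x(B_{j-1})\le\frac{3K^{j-1}m^4}{Hx}\le\frac6{m^4}\,p_x(B_j).
\]
We apply~\eqref{eq:race}, stopping on entry to $B_j$, with $Y_t$ indicating
that such an incumbent samples $B_{j-1}$. Together with Step~1, this shows
that the first incumbent in $B_j$ has level $j$ and is not exposed, except
with probability at most $4/m+6/m^4$.

\emph{Step 3: climbing.} Write $L_{j,0}$ for the unexposed ground of level
$j$. Let $x\in L_{j,i}$ with $0\le i<h$, and put $v=\max\{x,K^j\}\ge4^iK^j$.
The next rung lies in $(x,7v]$. Using~\eqref{eq:B} and~\eqref{eq:far} we get
\[
p_x(L_{j,i+1})\ge\frac{K^j}{14mvH}\quad\text{and}\quad
p_x(B_{j-1})\le\frac{3K^{j-1}m^4}{vH}\le\frac{42}{m^3}\,p_x(L_{j,i+1}).
\]
The incumbent can leave $L_{j,i}$ only for a higher rung of level $j$ or for
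$B_{j-1}$, and it does leave when $L_{j,i+1}$ is sampled. By~\eqref{eq:race},
it leaves for $B_{j-1}$ with probability at most $42/m^3$. There are at most
$m/2$ values of $i$. Altogether, $L_{j,h}$ is visited with probability at
least $1-4/m-6/m^4-21/m^2\ge1/2$.

\emph{Waiting at the top.} Every $x\in L_{j,h}$ satisfies
$x>\alpha K^{j-1}/8\ge2\max B_{j-1}$. The incumbent leaves $L_{j,h}$ only by
sampling $B_{j-1}$, and
\[
p_x(B_{j-1})\le\frac{6K^{j-1}}{Hx}\le\frac{48}{\alpha H}.
\]
So a visit lasts at least $\alpha H/48$ iterations in expectation. Summing
over $j$ and accounting for the initial point gives the bound
$\frac12\cdot J\cdot\frac12\cdot\alpha H/48$.\qed
\end{proof}

\begin{proof}[of the lower bound in Theorem~\ref{thm:hs}]
It suffices to treat the two terms separately. We use the following result of
Dietzfelbinger \emph{et al.}~\cite[Theorem~3.1]{drww08}. A token starts
uniformly at random in $\{1,\dots,n\}$. In each round a step size $\delta$ is
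drawn from a fixed distribution on $\{1,\dots,n\}$, and the token moves from
$x$ to $x-\delta$ if $\delta\le x$. For every such distribution, reaching $0$
takes $\Omega(\log^2n)$ rounds in expectation.

With $n=\phi-1$, this process is ParamHS on the landscape $f_0(x)=x$ in
$\mathcal F(1,1)$, conditioned on not starting at $0$. So the worst-case
expected time is always $\Omega(\log^2\phi)$. This covers the first term when
$V=\min\{\phi,\alpha\beta\}$ is bounded by a constant, and the second term
when $\alpha<\alpha_0$.

\emph{The first term for large $V$.} Let $n=\lfloor V/8\rfloor$ and
$Z=\{n+1,\dots,2n\}$. By the proof of Theorem~\ref{thm:lower},
$f_{z,0}\in\mathcal F(\alpha,\beta)$ for every $z\in Z$. Consider a run on
$f_0$. An iteration with incumbent outside $[n/2,4n]$ creates at most $2/H$
offspring in $Z$ in expectation. An iteration with incumbent inside
$[n/2,4n]$ creates at most $2H_n/H$ of them in expectation. By~\eqref{eq:p},
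it moves the incumbent below $n/2$ for good with probability at least
$1/(16H)$. So there are at most $16H$ iterations of the second kind in
expectation.

The expected number of distinct points of $Z$ sampled in the first
$t=\lfloor nH/8\rfloor$ iterations, including the initial point, is thus at
most $1+2t/H+32H_n$. For large $n$ this is at most $n/2$. Hence some $z\in Z$
remains unsampled with probability at least $1/2$. The runs on $f_0$ and
$f_{z,0}$ agree until $z$ is sampled, so $\E(T)=\Omega(VH)$ on $f_{z,0}$.

\emph{The second term for $\alpha\ge\alpha_0$.} In Lemma~\ref{lem:ladder} we
have $\log K=\Theta(\log\log(4\alpha))$. If $J\ge1$, then
$J=\Omega(\log(2\phi/\alpha)/\log K)$ and the lemma gives the claim. If
$J=0$, then $\log(2\phi/\alpha)=O(\log K)$. The second term is then
$O(\alpha\log\phi)$, which is covered by the first.\qed
\end{proof}

\section{Conclusions}

We determined, up to constant factors, how many comparisons are needed to
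tune one parameter on an approximately unimodal landscape. ParamRLS attains
this bound when its mutation operator follows a fixed schedule of residue
classes. Randomness, a larger memory and knowledge of $\alpha$ and $\beta$
can therefore save at most a constant factor in the worst case. The same
holds for any fixed number of parameters when $\alpha\ge2$. For one
parameter, the harmonic operator is slower by a factor between
$\Omega(\log\phi/\log\log(4\alpha))$ and $O(\log\phi)$.

These are worst-case results for error-free comparisons. We have not
optimised the constants or run experiments, so the results do not say which
operator is preferable for small ranges. Further theoretical work could close
the gap of $2^{O(D)}$ between Theorems~\ref{thm:lower} and~\ref{thm:upper},
and settle the case of several parameters with $\alpha<2$.

\begin{thebibliography}{99}

\bibitem{bgv}
Bartlett, P.L., Gabillon, V., Valko, M.: A simple parameter-free and adaptive
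approach to optimization under a minimal local smoothness assumption. In: ALT
(2019). arXiv:1810.00997

\bibitem{bdl}
Bierwirth, M., Doerr, C., Lengler, J.: Tight bounds for distance-unbiased
sorting. arXiv:2611.26135 (2026)

\bibitem{drww08}
Dietzfelbinger, M., Rowe, J.E., Wegener, I., Woelfel, P.: Tight bounds for
blind search on the integers. In: STACS (2008). arXiv:0802.2852

\bibitem{drww11}
Dietzfelbinger, M., Rowe, J.E., Wegener, I., Woelfel, P.: Precision, local
search and unimodal functions. Algorithmica \textbf{59} (2011)

\bibitem{ddk}
Doerr, B., Doerr, C., K\"otzing, T.: Static and self-adjusting mutation
strengths for multi-valued decision variables. Algorithmica \textbf{80}
(2018)

\bibitem{djw}
Droste, S., Jansen, T., Wegener, I.: Upper and lower bounds for randomized
search heuristics in black-box optimization. Theory Comput. Syst.
\textbf{39}(4), 525--544 (2006)

\bibitem{hos19}
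Hall, G.T., Oliveto, P.S., Sudholt, D.: On the impact of the cutoff time on
the performance of algorithm configurators. In: GECCO (2019).
arXiv:1904.06230

\bibitem{hos20}
Hall, G.T., Oliveto, P.S., Sudholt, D.: Fast perturbative algorithm
configurators. In: PPSN XVI, LNCS 12269, pp. 19--32 (2020). arXiv:2007.03336

\bibitem{paramils}
Hutter, F., Hoos, H.H., Leyton-Brown, K., St\"utzle, T.: ParamILS: an
automatic algorithm configuration framework. J. Artif. Intell. Res.
\textbf{36}, 267--306 (2009)

\bibitem{kazemi}
Kazemi, E., Chen, L., Dasgupta, S., Karbasi, A.: Comparison based learning
from weak oracles. In: AISTATS (2018). arXiv:1802.06942

\bibitem{kiefer}
Kiefer, J.: Sequential minimax search for a maximum. Proc. Amer. Math. Soc.
\textbf{4}, 502--506 (1953)

\bibitem{ph18}
Pushak, Y., Hoos, H.H.: Algorithm configuration landscapes: more benign than
expected? In: PPSN XV (2018)

\bibitem{ph20}
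Pushak, Y., Hoos, H.H.: Golden parameter search: exploiting structure to
quickly configure parameters in parallel. In: GECCO (2020)

\end{thebibliography}
\end{document}
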